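\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=0.9in]{geometry}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries A saturated fleet remembers its launch\\[2pt]
\large\mdseries Long-lived mode amplitudes of checkpointing jobs at non-resonant loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

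\begin{abstract}
Identical checkpointing jobs that share a resource anonymously never change their firing order, and simulations below saturation detect no other trace of the launch. We ask what a large fleet retains above saturation, where a fixed fraction of its $N$ jobs is writing. We assume deterministic work, a smooth sharing rule with a stable operating point, independent uniform initial phases, and a non-resonance condition. For an overloaded work-conserving fabric, and for a binding power cap acting alone, that condition excludes only countably many loads. The number of writers then splits into infinitely many modes with explicit frequencies. We prove that, in probability as $N\to\infty$, each mode keeps its launch amplitude for $N^\kappa$ cycles, for every $\kappa<5/4$. For the two resources just named, again outside countably many loads, the autocorrelation of the number of writers decays on the shorter scale of $N$ cycles, so it misses this memory. Under the general assumptions, the time-averaged law of the rescaled number of writers, over any growing horizon up to $N^\kappa$, has a random limit fixed by the launch. The stationary law is Gaussian, whereas this limit almost surely has the tail $\exp(-\exp((\pi^{3/2}/2+o(1))x))$.
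\end{abstract}

\section{Introduction}

Training jobs alternate between computing and writing a checkpoint, and jobs that share a storage fabric or a power budget slow one another down. Le Roux Tardif \cite{source} models them as oscillators coupled through an \emph{anonymous} resource, whose rates depend only on how many jobs use it. That paper proves that two identical jobs with short writes keep their phase gap, and that any number of identical jobs keep their cyclic order. Its simulations of up to $32$ jobs at loads up to $0.9$ resolve no memory of the launch other than that order. It leaves the dynamics of an overloaded fleet, and of a fleet under a binding cap, unsettled.

Our question concerns those two regimes: \emph{does the launch decide how large the later bursts will be?} If it does not, a fleet can be sized from its stationary law. If it does, two fleets with the same parameters will record different statistics over long runs. The answer depends on separating two kinds of memory, that of the phase of a collective oscillation and that of its amplitude. An autocorrelation measures the first, and the size of the bursts depends on the second.

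Some memory is to be expected. Deterministic service produces nearly periodic behaviour in overloaded many-server queues \cite{liuwhitt}, and our linearised dynamics is undamped. The difficulty is its duration. Nonlinear corrections have relative size $N^{-1/2}$ per cycle, and their second-order effects accumulate after $N$ cycles, the collisional time scale of a mean-field system \cite{dsr}. We follow the full deterministic $N$-job flow through that scale and past it. The method combines two existing ideas: estimating an approximate invariant under an invariant measure \cite{carati}, and protecting one low mode against all the high ones by a normal form \cite{bernier}.

\paragraph{Contributions.} All four use the assumptions of \S\ref{sec:model}, and (ii)--(iv) are limits as $N\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item \textbf{(Proposition, proved)} The frequencies of the fleet solve an explicit equation. They are non-resonant for almost all parameters, and at all but countably many loads for the two resources above (\S\ref{sec:linear}).
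\item \textbf{(Theorem, proved)} At non-resonant parameters each mode keeps its amplitude, in probability, for $N^\kappa$ cycles with any $\kappa<5/4$. For $O(N)$ cycles it rotates at a constant frequency set by the launch (\S\ref{sec:memory}).
\item \textbf{(Theorem, proved)} For the two resources, outside countably many loads, the autocorrelation of the number of writers is undamped for $o(N)$ cycles and decays on the scale $N$ (\S\ref{sec:dephase}).
\item \textbf{(Theorem, proved)} At non-resonant parameters, the law of the rescaled number of writers over a growing horizon of at most $N^\kappa$ cycles has a random limit with a doubly exponential tail (\S\ref{sec:bursts}).
\end{enumerate}

\paragraph{Scope.} We need a positive fraction of the fleet in each phase, and a launch spread over the whole cycle. The simulations of \cite{source} satisfy neither condition, and we do not contradict them. We also prove no upper bound on the lifetime of the amplitudes (\S\ref{sec:limits}).

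\section{Model}\label{sec:model}

\begin{definition}[Fleet]
Each of $N$ identical jobs alternates a write and a compute phase, with fixed work in each. While $n$ jobs write, a writer completes its phase at rate $1/\tau_W(n/N)$ and a computing job at rate $1/\tau_K(n/N)$. All rates are positive and finite.
\end{definition}

In the notation of \cite{source}, $\tau_W=nd/f(n)$ and $\tau_K=T/\min\{1,C/(N-n)\}$. Here $d$ is the checkpoint volume, $f$ the total throughput, $T$ the compute work and $C$ the cap.

\begin{assumption}[Stable operating point]\label{as:point}
There are $p\in(0,1)$ and $q=1-p$ such that, near $p$, the functions $\tau_W,\tau_K$ are $C^4$ and independent of $N$, with
\[
\frac{\tau_W(p)}{\tau_K(p)}=\frac pq,\qquad
\gamma:=pq\Bigl(\log\frac{\tau_W}{\tau_K}\Bigr)'(p)<1 .
\]
\end{assumption}

\noindent Justification: the equality balances write starts against write completions. The inequality says that an excess of writers favours completions.

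\paragraph{Dimensionless parameters.} The linear dynamics depends only on $(p,\gamma)$. Two cases, both with $T=1$, are of particular interest.
\begin{itemize}[itemsep=1pt]
\item The \emph{storage fleet} has $f\equiv1$, no cap, and $d=L/N$ with load $L>1$. Then $q=1/L$ and $\gamma=q$.
\item The \emph{capped fleet} has $f(n)=n$, fixed $d$, and $C=cN$ with $c<1/(1+d)$. Then $p=cd$ and $\gamma=p$.
\end{itemize}

We measure time in \emph{cycles} of length $\tau_W(p)+\tau_K(p)$. Job $a$ is a point $x_a$ of $\TT=\mathbb R/\ZZ$. It writes on the arc $W=[-p/2,p/2)$ and computes on the complementary arc $K$. Thus
\[
\dot x_a=s(x_a,n/N),\qquad
s(x,y)=\begin{cases}s_W(y):=\tau_W(p)/\tau_W(y),&x\in W,\\ s_K(y):=\tau_K(p)/\tau_K(y),&x\in K.\end{cases}
\]
In these units, exchanging the two arcs turns the capped fleet into a storage fleet. Put
\[
\eps=N^{-1/2},\qquad g=1_W-p,\qquad \nu=\eps\sum_a g(x_a)=\frac{n-Np}{\sqrt N}.
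\]
Taylor's formula gives real functions $s_i$, constant on each arc, with
\begin{equation}\label{eq:taylor}
s(x,p+z)=\sum_{i=0}^3z^is_i(x)+O(z^4),\qquad s_0=1,\qquad s_1=\text{const}-\frac{\gamma}{pq}\,g .
\end{equation}

\begin{assumption}[Random launch]\label{as:launch}
The initial positions are independent and uniform on $\TT$. We write $\PP$ for their joint law.
\end{assumption}

\noindent Justification: this starts the fleet at its operating point with no correlation between jobs, so all it can remember is sampling noise.

Both assumptions are in force throughout. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$, which is taken large. We write $\langle k\rangle=1+|k|$ and $\sinc z=\sin z/z$.

\section{Order one: the spectrum is discrete}\label{sec:linear}

Let $H$ be the space of complex mean-zero functions in $L^2(\TT)$, and define
\[
Qv=v-\frac{\gamma}{pq}\,g\int gv,\qquad Av=Qv',\qquad \langle u,v\rangle_*=\int (Q^{-1}u)\,\bar v .
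\]
Since $\int g^2=pq$ and $\gamma<1$, this inner product is equivalent to the usual one. Lemma~\ref{lem:gen} will identify $A$ as the linearised dynamics.

The function $V(z)=e^{\ii z}-\gamma\sinc z$ has no real zero. Let $\Theta$ be its continuous argument, with $\Theta(0)=0$. It is odd, and $\Theta'=(1-\gamma\sinc^2z)/|V|^2>0$. As $V$ is real exactly on $\pi\ZZ$, the function $\Theta$ fixes those points, and $\Theta(z)=z+O(1/|z|)$.

\begin{lemma}[Modes]\label{lem:modes}
There is a $\langle\cdot,\cdot\rangle_*$-orthonormal basis $(\psi_k)_{k\in\ZZ\setminus\{0\}}$ of $H$ with $A\psi_k=\ii\omega_k\psi_k$, where $\omega_k=2\zeta_k$ and $\Theta(p\zeta_k)+\Theta(q\zeta_k)=\pi k$. Each $\zeta_k$ is analytic in $(p,\gamma)$ and solves
\begin{equation}\label{eq:disp}
\sinc\zeta=\gamma\,\sinc(p\zeta)\,\sinc(q\zeta).
\end{equation}
One has $\omega_{-k}=-\omega_k$ and $\psi_{-k}(x)=\overline{\psi_k(x)}=\psi_k(-x)$. The dual basis $\varphi_k=Q^{-1}\psi_k=\psi_k'/(\ii\omega_k)$ is a multiple of $e^{\ii\omega_kx}$ on each arc. Finally, $\omega_k-2\pi k$, $\psi_k-e^{2\pi\ii kx}$ and $\varphi_k-e^{2\pi\ii kx}$ are $O(1/|k|)$, uniformly in $x$.
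\end{lemma}

\begin{proof}
The operator $A$ is skew-symmetric for $\langle\cdot,\cdot\rangle_*$ and has a compact inverse. It therefore has an orthonormal eigenbasis with nonzero imaginary eigenvalues. On each arc, $A\psi$ equals $\psi'$ minus $\gamma$ times the mean of $\psi'$ over that arc. On an arc of length $\lambda$ and centre $x_0$, the solutions of $A\psi=2\ii\zeta\psi$ are thus the multiples of
\[
\frac{e^{2\ii\zeta(x-x_0)}-\gamma\sinc(\lambda\zeta)}{|V(\lambda\zeta)|},
\]
whose values at the two ends are $e^{\mp\ii\Theta(\lambda\zeta)}$. The two pieces can be joined continuously exactly when $\Theta(p\zeta)+\Theta(q\zeta)=\pi k$ for an integer $k$. The multipliers are then $c_k$ on $W$ and $(-1)^kc_k$ on $K$, and we normalise with $c_k>0$. Equation \eqref{eq:disp} says that $V(p\zeta)V(q\zeta)$ is real. Analyticity follows from $\Theta'>0$. The other claims are read off the displayed formula, using $\Theta(z)=z+O(1/|z|)$.
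\end{proof}

The $k$-th \emph{mode} of the fleet is
\[
F_k=\eps\sum_a\psi_k(x_a).
\]
By the central limit theorem, the $F_k(0)$ converge jointly in law to $\xi_k:=\xi(\psi_k)$, where $\xi$ is real white noise on $\TT$.

The coefficients of $u\in H$ in this basis are $u_k=\int u\bar\varphi_k$. If $u$ is smooth on each closed arc, integration by parts gives
\begin{equation}\label{eq:coef}
u_k=\int ue^{-2\pi\ii kx}\,\dd x+O(k^{-2})=O(1/|k|);\qquad\text{in particular}\quad g_k=\frac{\sin\pi kp}{\pi k}+O(k^{-2}).
\end{equation}
Also $g_k=g_{-k}=\int_W\bar\varphi_k$ is a positive multiple of $\sin(p\zeta_k)/\zeta_k$.

\begin{definition}[Non-resonance]
The pair $(p,\gamma)$ is \emph{non-resonant} if $2\pi,\omega_1,\omega_2,\dots$ are linearly independent over $\mathbb Q$.
\end{definition}

In that case $p$ is irrational, since $kp\in\ZZ$ would give $\zeta_k=\pi k$. By \eqref{eq:disp}, the numbers $\sin p\zeta_k$, $\sin q\zeta_k$ and $g_k$ are all nonzero.

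\begin{proposition}[Resonance is exceptional]\label{prop:generic}
Almost every $(p,\gamma)\in(0,1)\times(-\infty,1)$ is non-resonant. So are all but countably many points of each of the lines $\gamma=q$ and $\gamma=p$.
\end{proposition}

\begin{proof}
There are countably many possible relations, each is analytic, and the frequencies are symmetric in $p$ and $q$. It suffices to show that no nontrivial finite sum $\sum_{k\ge1}m_k\zeta_k$ is constant on $\gamma=q$.

On that line put $\zeta=\pi k+q\eta$ and $z=\pi kq$. Then \eqref{eq:disp} becomes
\[
p\eta\,\sinc(q\eta)=\sin(pq\eta-z)\,\sinc(z+q^2\eta).
\]
Near $q=z=0$, the implicit function theorem gives an analytic solution $\eta=\sum_{r\ge0}\eta_r(q)z^{2r+1}$, odd in $z$. At $q=0$ it equals $-\sin^2z/z$, so every $\eta_r(0)$ is nonzero. For fixed $k$ and small $q$ this root is $\zeta_k$, because $\zeta_k\to\pi k$ and \eqref{eq:disp} has only one root near $\pi k$.

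By the Vandermonde determinant there is a least $r$ with $\sum m_kk^{2r+1}\ne0$. Then
\[
\sum_km_k(\zeta_k-\pi k)=\eta_r(0)\sum_km_k(\pi k)^{2r+1}\,q^{2r+2}+O(q^{2r+3}),
\]
which is not constant.
\end{proof}

\begin{lemma}[No small divisors up to order three]\label{lem:div}
Let $(p,\gamma)$ be non-resonant and fix $j\ge1$. For $1\le r\le3$,
\[
|\omega_{k_1}+\dots+\omega_{k_r}-\omega_j|\gtrsim\langle k_1+\dots+k_r\rangle ,
\]
unless $(k_1,\dots,k_r)$ is $(j)$ or a permutation of some $(j,l,-l)$.
\end{lemma}

\begin{proof}
Write $\omega_k=2\pi k+\delta_k$, so that $\delta_k\to0$. The bound is clear when $|\sum k_i|$ is large. If it fails, there is a sequence of non-excluded tuples with a constant sum along which the left side tends to zero. Pass to a subsequence on which each $k_i$ is either constant or tends to $\pm\infty$. In the limit,
\[
2\pi\Bigl(\sum_i k_i-j\Bigr)+\sum_{k_i\text{ constant}}\delta_{k_i}-\delta_j=0 .
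\]
Non-resonance forces $\sum k_i=j$ and forces one of the constant indices to equal $j$. The remaining indices are nonzero and sum to zero. The tuple is therefore an excluded one, a contradiction.
\end{proof}

\section{An invariant measure and a reversal}\label{sec:tools}

Let $\mu$ have density $m(n)$ with respect to $\PP$, where
\[
m(n+1)\,s_W\bigl(\tfrac{n+1}N\bigr)=m(n)\,s_K\bigl(\tfrac nN\bigr),\qquad m(\lfloor Np\rfloor)=1 .
\]
The velocity field multiplied by $m$ is constant on each cell of $\TT^N$ on which the set of writers is fixed. The recursion makes its normal component continuous across every face. Hence the flow preserves $\mu$. This is the classical product-form measure of queueing theory \cite{bcmp,kelly}.

We work on $G=\{|\nu|\le\log N\}$ and write $\|X\|_r=(\int_G|X|^r\dd\mu)^{1/r}$. There, $\log m(n+1)-\log m(n)=\gamma\eps\nu/(pq)+O(\eps^2\langle\nu\rangle^2)$. Summing gives
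\begin{equation}\label{eq:density}
m=\exp\bigl(\gamma\nu^2/(2pq)+o(1)\bigr)\quad\text{uniformly on }G .
\end{equation}

A \emph{kernel of order $r$} is an element $h$ of $H^{\otimes r}$. Its associated observable is
\[
U(h)=\eps^r\sum_{a_1,\dots,a_r\text{ distinct}}h(x_{a_1},\dots,x_{a_r}).
\]
Constants have order zero, and $U$ extends linearly to sums of kernels of different orders. Thus $F_k=U(\psi_k)$ and $\nu=U(g)$.

Let $h_{\mathbf k}$ be the coefficients of $h$ in the basis $\psi_{k_1}\otimes\dots\otimes\psi_{k_r}$. Put
\[
|h|_\sigma^2=\sum_{\mathbf k}|h_{\mathbf k}|^2|\mathbf k|^{2\sigma},\qquad |\mathbf k|=\max(1,|k_1|,\dots,|k_r|).
\]
For $\sigma=0$ and $\sigma=1$, and so by interpolation in between, this is equivalent to the usual $H^\sigma$ norm. We call $h$ \emph{real} or \emph{imaginary} when all its coefficients are.

\begin{lemma}[Static bounds control trajectories]\label{lem:static}
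\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For fixed $b\ge0$ and fixed order, $\|\langle\nu\rangle^bU(h)\|_2\lesssim|h|_0$. Also $\|F_k\|_8\lesssim1$ uniformly in $k$.
\item The $\mu$-measure of the points of $G$ that leave $G$ before time $N^2$ is smaller than any power of $N$. Their $\PP$-measure tends to zero.
\item For each $\delta>0$ there is $C_\delta$ such that, for all observables $X=X_N$ and times $t_N\le N^2$,
\[
\limsup_N\PP\Bigl(\int_0^{t_N}|X(t)|\,\dd t>C_\delta\,t_N\|X\|_1\Bigr)\le\delta .
\]
The same holds for the event $|X(0)|>C_\delta\|X\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For integers $|\theta|\le1+\log N$, let $\PP_\theta$ be the product law with one-job density $1+\theta\eps g/(pq)$. On $G$,
\[
\frac{\dd\PP_\theta}{\dd\PP}=\exp\Bigl(\frac{\nu^2-(\nu-\theta)^2}{2pq}+o(1)\Bigr).
\]
Take $\theta$ nearest to $\nu$ and use \eqref{eq:density} with $\gamma<1$. For some $c>0$ this gives
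\begin{equation}\label{eq:dom}
e^{c\nu^2}1_G\,\mu\lesssim\sum_\theta e^{-c\theta^2}\PP_\theta .
\end{equation}

Under $\PP_\theta$, take the Hoeffding decomposition $h=\sum_Sh_S$ \cite{hoeffding}. The term $h_S$ is centred in each variable of $S$ and averaged over the others. Since $h$ has zero Lebesgue mean in each variable, each average costs a factor $O(|\theta|\eps)$. Hence $\|h_S\|_{L^2}\lesssim(|\theta|\eps)^{r-|S|}|h|_0$.

Terms of $U(h_S)$ whose variables in $S$ are filled by different sets of jobs are orthogonal. The $L^2(\PP_\theta)$ norm of $U(h_S)$ is therefore
\[
\lesssim\eps^rN^{r-|S|}N^{|S|/2}\|h_S\|_{L^2}\lesssim\langle\theta\rangle^r|h|_0 .
\]
Likewise $F_k$ is a normalised sum of independent, uniformly bounded variables and has mean $O(|\theta|)$, so its eighth moment is $O(\langle\theta\rangle^8)$. Summing over $\theta$ in \eqref{eq:dom} proves (a).

(b) By \eqref{eq:dom}, the two extreme values of $n$ in $G$ carry mass $O(e^{-c'\log^2N})$ for some $c'>0$. The flux of $\mu$ out of $G$ is $O(N)$ times that mass, which proves the first claim. On $\{|\nu|\le R\}$ we have $\PP\le C_R\mu$, while $\PP(|\nu|>R)\le R^{-2}$. This proves the second.

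(c) Invariance gives $\int\!\int_0^{t_N}|1_GX|(t)\,\dd t\,\dd\mu=t_N\|X\|_1$. Apply Markov's inequality, part (b), and the same comparison of $\PP$ with $\mu$.
\end{proof}

Let $\cL=\sum_as(x_a,n/N)\partial_a$ be the derivative along the flow. Write $\Pi_\ell$ for subtraction of the mean in the $\ell$-th variable. For bounded $v\in H$, define
\begin{align*}
B_ih&=\sum_\ell\Pi_\ell\bigl(s_i(x_\ell)\partial_\ell h\bigr),&
E_ih&=\sum_\ell\int s_i(x_\ell)\,\partial_\ell h\,\dd x_\ell,\\
I_vh&=\sum_\ell\Pi_\ell\bigl(v(x_\ell)h\bigr),&
J_vh&=\sum_\ell\int v(x_\ell)\,h\,\dd x_\ell .
\end{align*}
The left column keeps the order and the right column lowers it by one. On kernels of order $r$, let $A$ multiply $h_{\mathbf k}$ by $\ii(\omega_{k_1}+\dots+\omega_{k_r})$.

\begin{lemma}[Expansion of the flow]\label{lem:gen}
There are linear maps $\cA_0,\cA_1,\cA_2$, independent of $N$, such that for kernels of order at most three
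\[
\bigl\|\cL U(h)-U(\cA_0h+\eps\cA_1h+\eps^2\cA_2h)\bigr\|_2\lesssim\eps^3|h|_1 .
\]
They have the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\cA_i$ sends order $r$ to orders $r+i,\ r+i-2,\dots$, and $\cA_0=A+J_gE_1$. For $i=1,2$, the top component of $\cA_ih$ is $g^{\otimes i}\otimes(B_ih+g\otimes E_{i+1}h)$.
\item $|\cA_ih|_\sigma\lesssim|h|_{1+\sigma}$ for $0\le\sigma<1/2$.
\item $\cA_i$ sends real kernels to imaginary ones.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h$ of order $r$, separating means and coinciding indices gives two exact identities:
\begin{align}
\sum_as_i(x_a)\partial_aU(h)&=U(B_ih)+\eps^{-1}\bigl(1-(r-1)\eps^2\bigr)U(E_ih),\label{eq:der}\\
U(v)U(h)&=U(v\otimes h)+\eps U(I_vh)+\bigl(1-(r-1)\eps^2\bigr)U(J_vh).\label{eq:prod}
\end{align}
Insert \eqref{eq:taylor} in $\cL$, with $z=\eps\nu$. The Taylor remainder is a combination of $1$ and $g$ with coefficients $O(\eps^4\nu^4)$. By the analogue of \eqref{eq:der} for these two functions and Lemma~\ref{lem:static}(a), it contributes $O(\eps^3|h|_1)$.

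In the other terms use \eqref{eq:der}, noting that $E_0=0$. Remove each factor $\nu$ by \eqref{eq:prod} with $v=g$, and collect powers of $\eps$. Powers three and higher are again bounded by Lemma~\ref{lem:static}(a). The zeroth power is $B_0h+g\otimes E_1h+J_gE_1h$. By the formula for $s_1$, its first two terms equal $Ah$ up to permutations of variables, which do not affect $U$. This gives the expansion and (a).

For (b) we use that multiplication by the indicator of an interval is bounded on $H^\sigma(\TT)$ for $0\le\sigma<1/2$ \cite{strichartz}. In particular $g\in H^\sigma$, so $Q^{-1}$ is bounded there. Hence $\partial=Q^{-1}A$, applied in any one variable, is bounded from $|\cdot|_{1+\sigma}$ to $|\cdot|_\sigma$. Each term of $\cA_i$ is one such derivative followed by multiplications by step functions, integrations and tensor products with $g$. All of these are bounded for $|\cdot|_\sigma$.

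For (c), Lemma~\ref{lem:modes} shows that the real kernels are those fixed by the reversal $h(x)\mapsto\overline{h(-x)}$. The functions $s_i$ and $g$ are real-valued and even. So the single derivative in each term anticommutes with the reversal, and every other operation commutes with it.
\end{proof}

\section{Order three: the amplitudes persist}\label{sec:memory}

We now correct $F_j$ by a two-job term and a three-job term. By Lemma~\ref{lem:div}, every interaction at these orders can be removed except those of the form $F_j|F_l|^2$. The reversal makes their coefficients imaginary, so they rotate $F_j$ without changing its size.

\begin{proposition}[Normal form]\label{prop:nf}
Let $(p,\gamma)$ be non-resonant, $j\ge1$ and $0<\sigma<1/2$. There are a real sequence $(\beta_l)_{l\ge1}\in\ell^2$ independent of $N$, a real number $\beta_0=O(1)$, and an observable $Z$, absolutely continuous along almost every trajectory, with the following properties. Put
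\[
b=\sum_{l\ge1}\beta_l\,\psi_l\otimes\psi_{-l},\qquad\Omega_j=\beta_0+U(b).
\]
Then $\Omega_j$ is real-valued and, for each fixed $\delta>0$,
\begin{align}
\bigl\|\cL Z-\ii(\omega_j+\eps^2\Omega_j)Z\bigr\|_1&\lesssim\eps^{2+\sigma},\label{eq:nf}\\
\mu\bigl(G\cap\{|Z-F_j|>\delta\}\bigr)&\lesssim\eps^4 .\label{eq:close}
\end{align}
\end{proposition}

\begin{proof}
We take $Z=F_j+\eps U(h_2+h_0)+\eps^2U(h_3+h_1)$, with $h_r$ a real kernel of order $r$.

\emph{Two jobs.} By Lemma~\ref{lem:gen}(a), $\cA_1\psi_j=g\otimes u+\text{const}$, where
\begin{equation}\label{eq:u}
u=B_1\psi_j+(E_2\psi_j)\,g
\end{equation}
is imaginary and smooth on each closed arc. Define
\begin{equation}\label{eq:h2}
(h_2)_{km}=\frac{g_ku_m}{\ii(\omega_j-\omega_k-\omega_m)}=O\Bigl(\frac1{|k|\,|m|\,\langle k+m\rangle}\Bigr).
\end{equation}
The bound comes from \eqref{eq:coef} and Lemma~\ref{lem:div}. We have
\[
\sum_m\frac1{m^2\langle k+m\rangle^2}\lesssim\frac1{k^2},\qquad
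\sum_m\frac1{|m|\langle k+m\rangle}\lesssim\frac{\log\langle k\rangle}{|k|}.
\]
The first estimate gives $|h_2|_{1+\sigma}^2\lesssim\sum|k|^{2\sigma-2}<\infty$. The second shows that the coefficients of $h_2$ are absolutely summable. Since $U(\psi_k\otimes\psi_m)=F_kF_m+O(1)$, Lemma~\ref{lem:static}(a) then gives $\|U(h_2)\|_4\lesssim1$. As $\omega_j\ne0$, a real constant $h_0$ completes the solution of
\[
(\cA_0-\ii\omega_j)(h_2+h_0)=-\cA_1\psi_j .
\]

\emph{Three jobs.} Let $w=\cA_2\psi_j+\cA_1(h_2+h_0)$. By Lemma~\ref{lem:gen} it is imaginary, satisfies $|w|_\sigma<\infty$, and has components $w_3$ and $w_1$ of orders three and one only. Split $w_3=w^{\rm res}+w^<+w^>$. The first part carries the permutations of the tuples $(j,l,-l)$. The other two carry the remaining tuples with $|\mathbf k|\le1/\eps$ and $|\mathbf k|>1/\eps$ respectively.

Let $\ii\beta_l$ be the sum of the coefficients of $w_3$ over the distinct permutations of $(j,l,-l)$. Then $(\beta_l)$ is real and square summable, and $U(w^{\rm res})=\ii U(\psi_j\otimes b)$. By Lemma~\ref{lem:div} we can solve $(A-\ii\omega_j)h_3=-w^<$ coefficient by coefficient, with
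\[
|h_3|_0\lesssim1,\qquad|h_3|_1\lesssim\eps^{\sigma-1},\qquad|w^>|_0\lesssim\eps^\sigma .
\]
We also need $|E_1h_3|_0\lesssim1$. The numbers $E_1\psi_k$ are bounded, since they are combinations of the values of $\psi_k$ at the ends of $W$. Lemma~\ref{lem:div} and the Cauchy--Schwarz inequality give
\[
\Bigl|\sum_k(E_1\psi_k)(h_3)_{klm}\Bigr|^2\lesssim\Bigl(\sum_k\frac{|(w_3)_{klm}|}{\langle k+l+m\rangle}\Bigr)^2\lesssim\sum_k|(w_3)_{klm}|^2 .
\]
Sum over $l,m$, and treat the other two variables in the same way.

\emph{One job.} The kernel $v=w_1+J_gE_1h_3-\ii J_{\psi_j}b$ has order one and $|v|_0\lesssim1$. It is imaginary, because $J_{\psi_j}$ also commutes with the reversal. Put $\ii\beta_0=v_j$ and solve $(A-\ii\omega_j)h_1=\ii\beta_0\psi_j-v$ with $(h_1)_j=0$. Lemma~\ref{lem:div} gives $|h_1|_1\lesssim1$.

\emph{The remainder.} With these choices the terms of order $1$ and $\eps$ cancel. Lemma~\ref{lem:gen} gives, with errors measured in $\|\cdot\|_2$,
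\begin{align*}
\cL Z-\ii\omega_jZ&=\ii\eps^2U\bigl(\psi_j\otimes b+J_{\psi_j}b+\beta_0\psi_j\bigr)+\eps^2U(w^>)+O\bigl(\eps^3(1+|h_3|_1)\bigr)\\
&=\ii\eps^2\Omega_jF_j+O(\eps^{2+\sigma}).
\end{align*}
The second line uses \eqref{eq:prod}. Since $\|\Omega_j(Z-F_j)\|_1\le\|\Omega_j\|_2\|Z-F_j\|_2\lesssim\eps$, this proves \eqref{eq:nf}. Markov's inequality gives \eqref{eq:close}, using the fourth moment of $U(h_2+h_0)$ and the second moment of $U(h_3+h_1)$. The identity
\begin{equation}\label{eq:action}
U(\psi_l\otimes\psi_{-l})=|F_l|^2-\int|\psi_l|^2-\eps U\bigl(\Pi_1|\psi_l|^2\bigr)
\end{equation}
shows that $\Omega_j$ is real-valued.

Finally, the basis expansions of all the $h_r$ converge uniformly and in $H^1$, and their partial sums are Lipschitz. For fixed $N$, invariance of $\mu$ lets us pass to the limit in $Z(t)-Z(0)=\int_0^t\cL Z$ along almost every trajectory.
\end{proof}

\begin{theorem}[Memory of the launch]\label{th:memory}
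Under Assumptions~\ref{as:point}--\ref{as:launch}, let $(p,\gamma)$ be non-resonant. For every $j\ge1$, $\kappa<5/4$ and $\tau>0$, in probability as $N\to\infty$,
\begin{align}
\sup_{0\le t\le N^\kappa}\bigl||F_j(t)|-|F_j(0)|\bigr|&\to0,\label{eq:amp}\\
\sup_{0\le t\le\tau N}\bigl|F_j(t)-F_j(0)\,e^{\ii(\omega_j+\Omega_j(0)/N)t}\bigr|&\to0 .\label{eq:phase}
\end{align}
The shift $\Omega_j(0)$ is bounded in probability, so it can be dropped for $t=o(N)$.
\end{theorem}

\begin{proof}
We may assume $\kappa>1$. Choose $\sigma\in(2\kappa-2,1/2)$, so that $N^\kappa\eps^{2+\sigma}\to0$. Because $\Omega_j$ is real-valued, Duhamel's formula, \eqref{eq:nf} and Lemma~\ref{lem:static}(c) give
\begin{equation}\label{eq:duhamel}
\sup_{t\le N^\kappa}\Bigl|Z(t)-Z(0)\exp\Bigl(\ii\omega_jt+\frac{\ii}N\int_0^t\Omega_j\Bigr)\Bigr|\to0
\end{equation}
in probability.

We next pass from $Z$ to $F_j$. By \eqref{eq:close} and Lemma~\ref{lem:static}(c), $Z(0)-F_j(0)\to0$, and the times $t\le N^\kappa$ at which $|Z-F_j|>\delta$ have total length $O_\PP(N^{\kappa-2})$. On $G$ we have the pointwise bound
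\[
\cL F_j=U(\psi_j')+O(|\nu|)=\ii\omega_jF_j+O(\log N).
\]
So, with probability tending to one, $e^{-\ii\omega_jt}F_j(t)$ is $O(\log N)$-Lipschitz, and every $t\le N^\kappa$ lies within $N^{-1/2}$ of a time at which $|Z-F_j|\le\delta$. As $\delta$ is arbitrary, \eqref{eq:duhamel} yields \eqref{eq:amp}.

The same passage yields \eqref{eq:phase} once we show that
\[
\frac1N\int_0^{\tau N}|\Omega_j(t)-\Omega_j(0)|\,\dd t\to0
\]
in probability. Cut the series for $b$ at $l=M$. By Lemma~\ref{lem:static}, the tail contributes $O_\PP\bigl((\sum_{l>M}\beta_l^2)^{1/2}\bigr)$, with constants independent of $M$. Each of the first $M$ terms contributes $o_\PP(1)$, by \eqref{eq:action} and by \eqref{eq:amp} for mode $l$. Let $N\to\infty$ and then $M\to\infty$. The last assertion follows from $\|\Omega_j\|_2\lesssim1$.
\end{proof}

\begin{remark}[This memory is not the firing order]
The modes are symmetric functions of the positions. At launch they are therefore independent of the cyclic order of the jobs. Their amplitudes are also unconstrained by one another: $(|\xi_1|,\dots,|\xi_M|)$ has a density for every $M$, because the $\psi_k$ are linearly independent.
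\end{remark}

\section{Dephasing: the autocorrelation misses the memory}\label{sec:dephase}

If $\Omega_j$ varies from launch to launch, averaging over launches erases the phase in \eqref{eq:phase}. To show that it varies, we compute the effect of a high mode on a fixed one.

\begin{lemma}[The frequency shift is not constant]\label{lem:shift}
For the storage fleet, outside a countable set of $p$, the kernel $b$ is nonzero for every $j$.
\end{lemma}

\begin{proof}
Assume non-resonance. By Lemma~\ref{lem:gen}(a), $w_3=g\otimes B_1h_2+g\otimes g\otimes\tilde v$ for some $\tilde v\in H$. Since $g_l=O(1/l)$ and the coefficients of a square-integrable kernel tend to zero,
\begin{equation}\label{eq:beta}
\ii\beta_l=g_j\bigl[(B_1h_2)_{l,-l}+(B_1h_2)_{-l,l}\bigr]+o(1/l).
\end{equation}

Write $u(\frac p2-)-u(\frac p2+)=\ii D$, with $D=|D|e^{\ii\alpha}$. The symmetry $u(-x)=-\overline{u(x)}$ fixes the jump at $-p/2$, and \eqref{eq:coef} gives
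\[
u_m=\frac{\ii|D|\sin(\pi mp-\alpha)}{\pi m}+O(m^{-2}).
\]
The matrix of $B_1$ on $H$ is
\[
(B_1\psi_k)_l=\ii\omega_k\int s_1\varphi_k\bar\varphi_l=O\bigl(|k|/\langle k-l\rangle\bigr).
\]
For $k=l+r$, with $r$ fixed and $|l|\to\infty$, it equals $2\pi\ii l(\hat s_r+o(1))$, where $\hat s_r=\int s_1e^{2\pi\ii rx}\dd x$.

Expand $l\,(B_1h_2)_{l,-l}$ as a sum over this offset $r$, in each of the two variables. By \eqref{eq:h2} its terms are $O(\langle r\rangle^{-2})$ uniformly in $l$, so we may take asymptotics term by term. With $y=\pi lp$,
\begin{align*}
l\,(B_1h_2)_{l,-l}
&=\frac{2\ii|D|}\pi\sum_r\hat s_r\,\frac{\sin(y+\pi rp)\sin(y+\alpha)-\sin y\,\sin(y-\pi rp+\alpha)}{\omega_j-2\pi r}+o(1)\\
&=\frac{2\ii|D|}\pi\,\sin(2y+\alpha)\sum_r\frac{\hat s_r\sin\pi rp}{\omega_j-2\pi r}+o(1).
\end{align*}

The last sum equals $1/2$. To see this, let $c=\int g\psi_j'$, which is nonzero because $\omega_j\notin2\pi\ZZ$. The equation $A\psi_j=\ii\omega_j\psi_j$ makes the $r$-th Fourier coefficient of $\psi_j'$ equal to $2\pi rc\,\hat s_r/(\omega_j-2\pi r)$. That of $g$ is $\sin(\pi rp)/(\pi r)$ for $r\neq0$. Parseval's identity for $c$ gives the claim. Substituting in \eqref{eq:beta},
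\begin{equation}\label{eq:betal}
\beta_l=\frac{2g_j\operatorname{Re}D}{\pi}\,\frac{\sin2\pi lp}{l}+o(1/l).
\end{equation}
Since $g_j\ne0$ and $p$ is irrational, it remains to show that $\operatorname{Re}D\ne0$.

For the storage fleet, $s_1=-1_W/p$ and $s_2=1_W/p^2$. Write $\zeta=\zeta_j$ and $\psi_j(p/2)=X+\ii Y$. The proof of Lemma~\ref{lem:modes} gives
\[
Y\ne0,\qquad \frac XY=\cot p\zeta-\frac q{p\zeta},\qquad\psi_j'(\tfrac p2-)=2\ii\zeta(X+\ii Y)+\frac{2\ii qY}p .
\]
By \eqref{eq:u}, $\ii D=-\psi_j'(\frac p2-)/p+2\ii Y/p^2$. Therefore
\[
\operatorname{Re}D=\frac{2Y}{p^2}\,(1-p\zeta\cot p\zeta).
\]
For $\gamma=q$, equation \eqref{eq:disp} reads $\cot p\zeta+\cot q\zeta=1/(p\zeta)$. So $\operatorname{Re}D=0$ requires both $p\zeta\cot p\zeta=1$ and $\cos q\zeta=0$. This confines $p\zeta$ and $q\zeta$, and hence $p/q$, to countable sets.
\end{proof}

\begin{theorem}[Correlations decay on the scale $N$]\label{th:dephase}
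Consider the storage fleet or the capped fleet under Assumption~\ref{as:launch}, with $p$ outside a countable set. Let $\rho_N(t)=\EE[\nu(t)\nu(0)]$. If $0\le t_N=o(N)$, then
\[
\rho_N(t_N)=2(1-\gamma)\sum_{k\ge1}g_k^2\cos\omega_kt_N+o(1),
\]
and the series is an almost periodic function with value $pq$ at zero. In contrast,
\[
\lim_{\tau\to\infty}\ \limsup_{N\to\infty}\ |\rho_N(\tau N)|=0 .
\]
\end{theorem}

\begin{proof}
By exchange of the arcs it suffices to treat the storage fleet. There $\gamma>0$, so $\PP\lesssim\mu$ on $G$ by \eqref{eq:density}. Also $\PP(G^c)$ is smaller than any power of $N$, and $|U(v)|\le\sqrt N\sup|v|$ for bounded $v\in H$. Lemma~\ref{lem:static}(a,b) therefore gives, uniformly in $t\le N^2$,
\[
\EE|U(v)(t)|^2\lesssim|v|_0^2+o(1),\qquad\EE|F_k(t)|^8\lesssim1 .
\]
The first bound lets us replace $\nu(t)$ by $2\sum_{k=1}^Mg_k\operatorname{Re}F_k(t)$, at a cost $O(M^{-1/2})+o(1)$ in $\rho_N$. The second gives the uniform integrability needed to use \eqref{eq:phase} inside the expectation. The first claim follows from $\EE[F_k(0)\nu(0)]=\int\psi_kg=(1-\gamma)g_k$.

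For the second claim, take the kernel $b$ of mode $k$. By \eqref{eq:action}, truncation and the central limit theorem, $(F_k,\nu,U(b))$ at launch converges in law to $(\xi_k,\xi(g),\Xi_k)$, where
\[
\Xi_k=\sum_l\beta_l\bigl(|\xi_l|^2-\EE|\xi_l|^2\bigr).
\]
Since $\beta_0$ is deterministic,
\[
\bigl|\EE[F_k(\tau N)\nu(0)]\bigr|\to\bigl|\EE[\xi_k\,\xi(g)\,e^{\ii\tau\Xi_k}]\bigr| .
\]
By Lemma~\ref{lem:shift}, $\Xi_k$ is a nonzero centred Hilbert--Schmidt quadratic form in $\xi$. Diagonalising writes it as $\sum\lambda_i(\chi_i^2-1)$, with independent standard normal $\chi_i$ and some $\lambda_i\ne0$. It therefore has a density. The limit above is thus the modulus of the Fourier transform of an integrable function, and it tends to zero as $\tau\to\infty$. Finally let $M\to\infty$.
\end{proof}

\section{What this says about bursts}\label{sec:bursts}

By \eqref{eq:density} and the de Moivre--Laplace theorem, the stationary measure conditioned on $G$ makes $\nu$ asymptotically normal with variance $pq/(1-\gamma)$. An operator watching a single fleet records a different object,
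\[
\Lambda_N=\frac1{t_N}\int_0^{t_N}\delta_{\nu(t)}\,\dd t .
\]

\begin{theorem}[The launch fixes the burst law]\label{th:bursts}
Under Assumptions~\ref{as:point}--\ref{as:launch}, let $(p,\gamma)$ be non-resonant. Let $t_N\to\infty$ with $t_N\le N^\kappa$ for some $\kappa<5/4$. Then $(\Lambda_N,(F_k(0))_k)$ converges in law to $(\Lambda,(\xi_k)_k)$, with the weak topology on measures. Here $\Lambda$ is the conditional law, given $\xi$, of
\[
\sum_{k\ge1}r_k\cos\vartheta_k,\qquad r_k=2|g_k||\xi_k|,
\]
where the $\vartheta_k$ are uniform angles independent of each other and of $\xi$. The variance $\frac12\sum r_k^2$ of $\Lambda$ is a nonconstant random variable. Almost surely,
\[
\lim_{x\to\infty}\frac1x\,\log\log\frac1{\Lambda([x,\infty))}=\frac{\pi^{3/2}}2 .
\]
\end{theorem}

\begin{proof}
\emph{Convergence.} Fix a bounded Lipschitz function $\Phi$ and put $\nu_M=2\sum_{k=1}^Mg_k\operatorname{Re}F_k$. By \eqref{eq:coef} and Lemma~\ref{lem:static}, the time average of $|\nu-\nu_M|$ is $O_\PP(M^{-1/2})$.

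Cut $[0,t_N]$ into blocks of fixed length $T_0$. Lemma~\ref{lem:gen} gives $\|\cL F_k-\ii\omega_kF_k\|_1\lesssim\eps$. Within each block, replace $F_k$ by the exact rotation at frequency $\omega_k$ that agrees with it at the start of the block. This changes the time average of $\Phi(\nu_M)$ by $O_\PP(T_0\eps)$. By \eqref{eq:amp}, the amplitudes at all block starts equal $|F_k(0)|+o_\PP(1)$, uniformly.

The numbers $\omega_1,\dots,\omega_M$ are rationally independent. By the Kronecker--Weyl theorem, a block average converges to the average over independent uniform angles as $T_0\to\infty$. This convergence is uniform in the initial angles and in bounded amplitudes. Let $N\to\infty$, then $T_0\to\infty$, then $M\to\infty$, using the central limit theorem at launch. This proves the convergence. The variance of $\Lambda$ is a nonzero positive quadratic form in $\xi$, so it is not constant.

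\emph{The tail.} We use Montgomery's argument for sums of random cosines \cite{montgomery}. The variables $\xi_k^0=\xi(e^{2\pi\ii kx})$, $k\ge1$, are independent standard complex normals, so $\EE|\xi_k^0|=\sqrt\pi/2$. By Lemma~\ref{lem:modes} and \eqref{eq:coef},
\[
\EE\Bigl|r_k-\frac{2|\sin\pi kp|\,|\xi_k^0|}{\pi k}\Bigr|=O(k^{-2}).
\]
Since $p$ is irrational, $|\sin\pi kp|$ has mean value $2/\pi$. Kolmogorov's theorem on random series and the Borel--Cantelli lemma now give, almost surely,
\[
S_M:=\sum_{k\le M}r_k\sim2\pi^{-3/2}\log M,\qquad\sum_{k>M}r_k^2\le M^{-1+o(1)} .
\]
Hoeffding's inequality for the terms with $k>M$ yields
\[
\Lambda([S_M+1,\infty))\le\exp\bigl(-M^{1-o(1)}\bigr).
\]
Conversely, fix $\delta\in(0,1)$ and let $c_\delta>0$ be the probability that $\cos\vartheta_1\ge1-\delta$. Require this of the first $M$ angles, and require the symmetric remainder to be nonnegative. This yields
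\[
\Lambda([(1-\delta)S_M,\infty))\ge\tfrac12c_\delta^M .
\]
Take two logarithms in each bound and let $\delta\to0$.
\end{proof}

\paragraph{One long run does not estimate the stationary variance.} On these horizons the recorded law keeps a randomness of order one. This includes horizons much longer than the $N$ cycles on which Theorem~\ref{th:dephase} shows the autocorrelation decaying. That decay is therefore no evidence that a run has sampled the stationary law.

\paragraph{The limiting tail is much lighter than a Gaussian one.} A fleet with frozen amplitudes can produce a large burst only by aligning many modes. The first $M$ modes together contribute a height of order $\log M$, and aligning them has probability exponentially small in $M$. The resulting constant $\pi^{3/2}/2$ is the same for all non-resonant loads and sharing rules.

\section{Limitations}\label{sec:limits}

\emph{The exponent $5/4$ is a lower bound.} It equals $1+\sigma/2$ at $\sigma=1/2$, the limiting Sobolev regularity of a step function. We do not know whether it is optimal, or whether the amplitudes ever relax.

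\emph{The limits are taken in order.} The mode index and the burst height $x$ are fixed as $N\to\infty$. Theorem~\ref{th:bursts} gives no tail estimate at a given fleet size. Our constants also depend on the load through Lemma~\ref{lem:div}. The excluded loads are countable but dense, and they include every rational $L$.

\emph{The launch matters.} Starting every job in its compute phase, as in \cite{source}, displaces a saturated fleet macroscopically from its operating point. That launch is not covered. Nor are a work-conserving fabric at load $L\le1$, unequal jobs, or jitter.

\section{Relation to earlier work, and an open question}

The closest queueing result we know is that of Liu and Whitt \cite{liuwhitt}. They explain the nearly periodic paths of the overloaded $G/D/s+GI$ queue through a fluid model with many periodic states, selected by the initial condition. Our results concern fluctuations about a single fluid state, on horizons that grow faster than the system. For identical oscillators with sinusoidal coupling, Watanabe and Strogatz \cite{ws} found exact constants of motion. Their construction relies on that form of coupling, which the step functions here do not have.

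For deterministic mean-field particles near equilibrium, Duerinckx and Saint-Raymond \cite{dsr} derive the collisional correction at times $N^r$ with $r<1/18$. They obtain bounds uniform in time from an invariant measure and an orthogonal decomposition, as we do in Lemma~\ref{lem:static}. Times of order $N$ are reached for a truncated hierarchy with added diffusion in \cite{dlb}, and for noisy oscillators near an attracting state in \cite{bgp}. We reach and pass that scale without noise or truncation of the dynamics. What permits this is the discrete spectrum of the fleet, so the result does not settle the kinetic problems of \cite{dsr,dlb}.

Lemma~\ref{lem:div} follows an observation of Bernier and Gr\'ebert \cite{bernier}: when high frequencies approach a lattice, divisors are controlled by the lowest mode involved. Their normal form treats semilinear Hamiltonian equations in the energy space. Here the limiting state is white noise and the nonlinearity loses a derivative. The reversal of Lemma~\ref{lem:gen}(c) takes the place of the Hamiltonian structure.

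That reversal exists because a circle cut into two arcs has a reflection preserving both. A cycle with three unequal phases, such as computing, communicating and writing, has no such reflection. The coefficients $\beta_l$ might then be complex, and the modes might exchange amplitude after only $N$ cycles. We leave open whether a third phase shortens the memory in this way.

\section{Conclusion}

A large fleet of identical deterministic jobs, launched at random at a stable non-resonant operating point, retains infinitely many amplitudes in addition to its firing order. They persist for $N^\kappa$ cycles for every $\kappa<5/4$, and over that horizon they determine the limiting law of its bursts. For an overloaded fabric or a binding cap, outside countably many loads, the interaction between modes makes the autocorrelation decay on the scale of $N$ cycles while leaving those amplitudes intact.

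\end{document}
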